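# Convergence of the normalized topic-biased reputation model: the full damping range and the optimal rate for $L_1$-AVG

Claude

*Autonomous unpublished manuscript*

**Abstract** The topic-biased model of Li, Li, King, Lyu and Yu computes item scores and per-topic user reputations by alternating updates. For ratings in $[0,1]$ and a damping factor $\lambda\in(0,1)$, its $L_1$-AVG algorithm approaches a unique fixed point at rate $\lambda^s$ in $s$ rounds. That theorem relies on dividing each weighted sum of ratings by the number of raters, which depresses the scores. When the sum is divided by the total weight, the best earlier guarantee we know covers only $\lambda\le1/(1+\Delta)$, where $\Delta$ is the length of the rating scale. We prove that, for ratings in $[0,1]$, this normalized $L_1$-AVG algorithm converges to a unique fixed point for every $\lambda\in(0,1)$, on every rating network and with arbitrary topic distributions. Its error is $O((\lambda/(2-\lambda))^s)$, with an explicit constant that depends on $\lambda$ and the number of ratings. Both the range and the rate are optimal. We also settle convergence for the other five normalized algorithms. Four converge for all $\lambda\in(0,1)$, while $L_1$-MAX converges to a unique fixed point on every network exactly when $\lambda\le8/9$.

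**Keywords** User reputation · Topic-biased model · Weighted average · Fixed point · Rate of convergence

## 1 Introduction

A rating system turns many individual opinions into one score per item. Since raters are not equally reliable, reputation-based algorithms give more weight to users whose ratings lie near the current scores, and then recompute the scores. Such a procedure defines a ranking only if it settles, and only if its limit does not depend on where it started. The property we study is therefore the following.

**Definition 1.1** (*Global convergence*) An algorithm converges globally on a rating system if it has exactly one fixed point with positive reputations and approaches it from every positive initial reputation vector.

Li et al. [6] introduced a topic-biased model (TBM), in which a user has one reputation for each topic. Their main theorems state that the algorithm TB-$L_1$-AVG has a unique fixed point for each damping factor $\lambda\in(0,1)$, and that its error after $s$ rounds is at most $\lambda^s$.

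Their proof uses the fact that a weighted sum of ratings is divided by a constant, the number of raters. As Saúde et al. [10] observed for the underlying one-topic algorithms [7], the result is not a weighted average: a score can fall below every rating the item received. They divided by the total weight instead, and proved convergence for $\lambda\le1/(1+\Delta)$, where $\Delta$ is the length of the rating scale. This bound is $5/9$ on their five-star scale and tends to $1/2$ as the scale fills $[0,1]$. It excludes $\lambda=0.8$, the best value for TB-$L_1$-AVG in the simulations of [6].

We show that normalization costs none of the parameter range and improves the rate. For ratings in $[0,1]$, our contributions are as follows.

- First, the normalized TB-$L_1$-AVG algorithm converges globally for every $\lambda\in(0,1)$. With $m$ ratings and all initial reputations equal to 1, every score after $s$ rounds is within
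$$\Big(\frac{3m}{1-\lambda}\Big)^{1/3}\Big(\frac{\lambda}{2-\lambda}\Big)^s$$
of its limit. On a scale of length $\Delta$, the admissible range is $\lambda<1/\Delta$.
- Second, the range and the factor $\lambda/(2-\lambda)$ are optimal. The factor $\lambda$ is optimal for the original update, so a uniformly better factor requires changing that update.
- Third, we determine the values of $\lambda\in(0,1)$ for which each of the other five normalized algorithms always converges globally. The only failure is $L_1$-MAX with $\lambda>8/9$.

Two differences from [6] should be kept in mind. The normalized fixed point is in general not the original one. Also, our bound for individual scores has a prefactor that grows with $m$, although our bound for the mean cubic error does not.

Section 2 reviews earlier work. Section 3 gives the model and proves the main theorems. Section 4 treats optimality and the other algorithms, and Sect. 5 concludes. The remaining proofs are in the Appendix.

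## 2 Related work

### 2.1 Algorithms with a fixed denominator

Li, Yu, Huang and Cheng [7] proposed six algorithms that combine absolute or squared errors by an average, a maximum or a minimum. TBM [6] extends them to topics. In both papers a round is a contraction in the maximum norm. The recent topic-aware scheme of [11] is also analyzed as a contraction whose factor is the damping factor. Fixed points of maximum-norm contractions can now be approximated in polynomial time by a method of OpenAI, explained by Fearnley [5]. That method presupposes the contraction property, so it does not decide uniqueness for the normalized model.

### 2.2 Algorithms with weighted averages

The closest work is that of Saúde et al. [10], whose Lemma 2 gives the range quoted above for one topic. They also allow the damping factor to depend on the user. For larger $\lambda$ they suggest altering the denominator, which gives up the weighted average. Their scheme has since been used to study demographic disparities in rankings [9].

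De Kerchove and Van Dooren [3] analyze weighted averages whose weights depend on mean *squared* errors. With one topic, normalized Square-AVG is an instance of their method. Their fixed points are critical points of an energy function, and that argument is tied to squared errors.

### 2.3 Relative entropies and ratio metrics

We compare an iterate with a fixed point through a convex function of their ratios. This idea comes from Csiszár's divergences [2] and the relative entropy method [8]. The new ingredients are the particular convex function, which is cubic near its minimum, its weights, and the inequality of Lemma 2. For a single item with binary ratings, $\lambda/(2-\lambda)$ is Birkhoff's contraction coefficient [1] of a $2\times2$ matrix. Our theorem shows that no network has a worse factor. The Appendix uses Thompson's metric [12].

## 3 Model

We define the algorithms (Sect. 3.1), illustrate the effect of normalization (Sect. 3.2), and prove convergence for $L_1$-AVG (Sect. 3.3). Table 1 collects the notation.

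**Table 1** Notation

| Symbol | Description |
|---|---|
| $i,\ j,\ k$ | A user, an item, a topic |
| $R_{ij}$ | Rating of item $j$ by user $i$ |
| $M_j,\ N_i$ | Raters of item $j$; items rated by user $i$ |
| $m$ | Number of ratings |
| $b_{jk}$ | Share of item $j$ that belongs to topic $k$ |
| $B_{ik}$ | $\sum_{j\in N_i}b_{jk}$ |
| $r_j,\ c_{ik}$ | Score of item $j$; reputation of user $i$ on topic $k$ |
| $\mu$ | $1-\lambda$ |
| $\rho$ | $\lambda/(2-\lambda)=(1-\mu)/(1+\mu)$ |

### 3.1 Normalized model and algorithms

Unless stated otherwise, the system is finite, every item has a rater, $R_{ij}\in[0,1]$, $b_{jk}\ge0$, $\sum_kb_{jk}=1$ and $\lambda\in(0,1)$. Pairs $(i,k)$ with $B_{ik}=0$ affect no score and are discarded. Note that $\sum_{i,k}B_{ik}=m$.

Starting from a positive vector $c^0$, one round computes

$$r_j^{s+1}=\frac{\sum_{i\in M_j}w_{ij}^sR_{ij}}{\sum_{i\in M_j}w_{ij}^s},\qquad w_{ij}^s=\sum_kb_{jk}c_{ik}^s, \tag{1}$$

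$$c_{ik}^{s+1}=1-\mathcal D_{ik}(r^{s+1}). \tag{2}$$

The *standard start* is $c^0_{ik}=1$. The six measurement functions of [6] are

$$\mathcal D_{ik}(r)=\frac1{B_{ik}}\sum_{j\in N_i}b_{jk}\ell_{ij}\ \ (\text{AVG}),\qquad \max_{j\in N_i}b_{jk}\ell_{ij}\ \ (\text{MAX}),\qquad \min_{j\in N_i}b_{jk}\ell_{ij}\ \ (\text{MIN}),$$

where $\ell_{ij}=\lambda|R_{ij}-r_j|$ for $L_1$ and $\ell_{ij}=\frac\lambda2(R_{ij}-r_j)^2$ for Square.

The TB algorithms of [6] have $|M_j|$ as the denominator in Eq. 1. We mark the normalized versions by the prefix NTB. A round has the same order of cost in both versions.

For all six algorithms, the map $c^s\mapsto c^{s+1}$ is continuous and sends positive vectors into the box $\mu\le c_{ik}\le1$. By Brouwer's theorem it has a fixed point in that box. We fix one such point $c^*$ and denote its scores by $r^*$.

### 3.2 A toy example

Take one topic and $\lambda=0.8$. Users 1 and 2 both rate item 1 with 1, and they rate item 2 with 0 and 1, respectively. User 3 rates only item 3, with $0.9$.

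At the fixed point of TB-$L_1$-AVG we have $r_3=0.9$ and
$$r_1=\tfrac12(c_1+c_2)=1-0.4(1-r_1)-0.2,$$
so $r_1=2/3$. An item with only perfect ratings is thus ranked below item 3, because its raters disagree about a different item. NTB-$L_1$-AVG returns the scores $(1,\ 0.5,\ 0.9)$.

### 3.3 Convergence property of NTB-$L_1$-AVG

Define the *agreement* between a rating $R$ and a score $x$ by $\sigma(R,x)=1-\lambda|R-x|$. Equation 2 then reads

$$c_{ik}^{s+1}=\frac1{B_{ik}}\sum_{j\in N_i}b_{jk}\,\sigma(R_{ij},r_j^{s+1}). \tag{3}$$

We measure the distance from $c^*$ by

$$V(c)=\sum_{i,k}B_{ik}\,(c_{ik}^*)^2\,f\!\left(\frac{c_{ik}}{c_{ik}^*}\right),\qquad f(t)=\int_1^t\frac{(z-1)|z-1|}{z}\,dz\quad(t>0).$$

The function $f$ vanishes at 1 and is positive elsewhere. It is convex, since $f''(t)=|1-t^{-2}|$. It is also convex as a function of $\log t$, since
$$g(t):=tf'(t)=(t-1)|t-1|$$
is increasing.

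We will show that each round multiplies $V$ by at most $\rho^3$. Lemma 1 is a scalar inequality, Lemma 2 treats one item, and Lemma 3 sums over the network.

**Lemma 1** *Let $p,x\in(0,1)$, $q=1-p$ and $y=1-x$. Put*
$$\sigma_1=\sigma(1,p)=p+\mu q,\qquad \sigma_0=\sigma(0,p)=q+\mu p,$$
$$\beta_1=\sigma(1,x)=x+\mu y,\qquad \beta_0=\sigma(0,x)=y+\mu x,$$
$$a_1=\frac p{\sigma_1},\qquad a_0=\frac q{\sigma_0},\qquad H(x)=xy\left(y\sqrt{a_1}+x\sqrt{a_0}\right)^2.$$
*Then*
$$\lambda^3\Big(\frac{a_1}{\beta_1}+\frac{a_0}{\beta_0}\Big)\le\frac{\rho^3}{H(x)}.$$

*Proof* Let $S=\beta_0a_1+\beta_1a_0$. The Cauchy–Schwarz inequality gives
$$\left(y\sqrt{a_1}+x\sqrt{a_0}\right)^2\le\Big(\frac{y^2}{\beta_0}+\frac{x^2}{\beta_1}\Big)S,$$
and hence
$$\Big(\frac{a_1}{\beta_1}+\frac{a_0}{\beta_0}\Big)H(x)\le\frac{xy\,(y^2\beta_1+x^2\beta_0)\,S^2}{(\beta_0\beta_1)^2}.$$

Write $\delta=(x-y)^2\in[0,1)$. Using $x+y=1$, we find
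$$xy=\frac{1-\delta}4,\qquad \beta_0\beta_1=\frac{(1+\mu)^2}4(1-\rho^2\delta),$$
$$y^2\beta_1+x^2\beta_0=xy+\mu(1-3xy)=\frac{1+\mu}4\big(1-(2\rho-1)\delta\big).$$
Moreover, $(1-\delta)(1-(2\rho-1)\delta)=(1-\rho\delta)^2-(1-\rho)^2\delta^2$. Therefore

$$\Big(\frac{a_1}{\beta_1}+\frac{a_0}{\beta_0}\Big)H(x)\le\frac1{(1+\mu)^3}\left(\frac{(1-\rho\delta)S}{1-\rho^2\delta}\right)^2. \tag{4}$$

It remains to bound $S$. Direct substitution shows that
$$(1-\mu^2)a_1=1-\mu\frac{\sigma_0}{\sigma_1},\qquad (1-\mu^2)a_0=1-\mu\frac{\sigma_1}{\sigma_0}.$$
Since $\beta_0+\beta_1=1+\mu$, the inequality of arithmetic and geometric means yields
$$
\begin{aligned}
(1-\mu^2)S&=1+\mu-\mu\Big(\beta_0\frac{\sigma_0}{\sigma_1}+\beta_1\frac{\sigma_1}{\sigma_0}\Big)\\
&\le1+\mu-2\mu\sqrt{\beta_0\beta_1}\\
&=(1+\mu)\big(1-\mu\sqrt{1-\rho^2\delta}\big)\\
&\le(1+\mu)(\lambda+\mu\rho^2\delta).
\end{aligned}
$$
As $\mu\rho/\lambda=(1-\rho)/2$, this says $S\le1+\rho(1-\rho)\delta/2$. Thus
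$$(1-\rho\delta)S\le1-\rho\delta+\rho(1-\rho)\delta=1-\rho^2\delta.$$
The right side of Eq. 4 is therefore at most $(1+\mu)^{-3}=\rho^3/\lambda^3$. □

**Lemma 2** *Let $R\in[0,1]$ and $t>0$ be random variables on a finite probability space. Put*
$$p=\mathbb E[R],\qquad r=\frac{\mathbb E[tR]}{\mathbb E[t]},\qquad J=\mathbb E\big[\sigma(R,p)f(t)\big].$$
*Then*
$$|r-p|^3\le\tfrac34J\qquad\text{and}\qquad \mathbb E\left[\sigma(R,p)\,f\!\left(\frac{\sigma(R,r)}{\sigma(R,p)}\right)\right]\le\rho^3J.$$

*Proof* If $p\in\{0,1\}$, then $R$ is almost surely constant, so $r=p$ and both left sides vanish. Otherwise $p,r\in(0,1)$. We use the notation of Lemma 1 and let $I$ be the interval with endpoints $p$ and $r$.

*Step 1: a lower bound for $J$.* The agreement is concave in $R$, so $\sigma(R,p)\ge R\sigma_1+(1-R)\sigma_0$. Set
$$A_1=\sqrt{p\sigma_1},\qquad A_0=\sqrt{q\sigma_0},\qquad T_1=\frac{\mathbb E[tR]}p,\qquad T_0=\frac{\mathbb E[t(1-R)]}q.$$
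Since $f$ is nonnegative and convex, Jensen's inequality gives

$$J\ge\sigma_1\mathbb E[Rf(t)]+\sigma_0\mathbb E[(1-R)f(t)]\ge A_1^2f(T_1)+A_0^2f(T_0). \tag{5}$$

For $x\in(0,1)$ let $z=z(x)=xq/(yp)$, and define
$$G(x)=\min_{\gamma>0}\big(A_1^2f(\gamma z)+A_0^2f(\gamma)\big).$$
The expression being minimized is convex in $\log\gamma$. Its derivative in $\log\gamma$ is $A_1^2g(\gamma z)+A_0^2g(\gamma)$, which vanishes exactly when $A_1(\gamma z-1)+A_0(\gamma-1)=0$. So the minimum is attained at
$$\gamma=\frac{A_1+A_0}{A_1z+A_0},\qquad\text{where}\qquad \gamma z-1=\frac{A_0(z-1)}{A_1z+A_0}=\frac{A_0(x-p)}{A_1xq+A_0yp}.$$

In particular $G(p)=0$. When we differentiate $G$, the terms containing $\gamma'(x)$ cancel by stationarity. Using $z'/z=1/(xy)$, $p/A_1=\sqrt{a_1}$ and $q/A_0=\sqrt{a_0}$, we obtain
$$G'(x)=\frac{A_1^2\,g(\gamma z)}{xy}=\frac{(x-p)|x-p|}{H(x)}.$$
Since $T_1/T_0=z(r)$, Eq. 5 implies

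$$J\ge G(r)=\int_I\frac{(x-p)^2}{H(x)}\,dx. \tag{6}$$

We have $a_0,a_1\le1$, so $H\le1/4$. This proves the first assertion.

*Step 2: an upper bound for the new agreements.* For a fixed value of $R$, let
$$h_R(x)=\sigma(R,p)\,f\!\left(\frac{\sigma(R,x)}{\sigma(R,p)}\right).$$
This function is Lipschitz and vanishes at $p$. Because $|f'(t)|=(t-1)^2/t$, for $x\ne R$ we have
$$|h_R'(x)|=\lambda\,\frac{(\sigma(R,x)-\sigma(R,p))^2}{\sigma(R,p)\,\sigma(R,x)}\le\frac{\lambda^3(x-p)^2}{\sigma(R,p)\,\sigma(R,x)}.$$

Both factors in the denominator are positive concave functions of $R$. The reciprocal of their product is therefore log-convex, hence convex, and lies below its chord on $[0,1]$. Taking expectations,
$$\mathbb E\left[\frac1{\sigma(R,p)\,\sigma(R,x)}\right]\le\frac p{\sigma_1\beta_1}+\frac q{\sigma_0\beta_0}=\frac{a_1}{\beta_1}+\frac{a_0}{\beta_0}.$$
We integrate over $I$ and apply Lemma 1 and Eq. 6:
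$$\mathbb E[h_R(r)]\le\int_I\lambda^3(x-p)^2\Big(\frac{a_1}{\beta_1}+\frac{a_0}{\beta_0}\Big)dx\le\rho^3\int_I\frac{(x-p)^2}{H(x)}\,dx\le\rho^3J.$$
This is the second assertion. □

**Lemma 3** *For every positive $c^0$ and every $s\ge0$, NTB-$L_1$-AVG satisfies*
$$V(c^{s+1})\le\rho^3V(c^s)\qquad\text{and}\qquad\sum_j|M_j|\,|r_j^{s+1}-r_j^*|^3\le\frac3{4\mu}V(c^s).$$

*Proof* Write $\sigma_{ij}=\sigma(R_{ij},r_j^*)$, $t_{ik}=c_{ik}^s/c_{ik}^*$ and
$$W_j=\sum_{i\in M_j}\sum_kb_{jk}c_{ik}^*\ge\mu|M_j|.$$
For each item $j$, give the pair $(i,k)$ with $i\in M_j$ the probability $b_{jk}c_{ik}^*/W_j$. Let $\mathbb E_j$ be the corresponding expectation. By Eq. 1,
$$\mathbb E_j[R_{ij}]=r_j^*,\qquad\frac{\mathbb E_j[t_{ik}R_{ij}]}{\mathbb E_j[t_{ik}]}=r_j^{s+1}.$$
Thus Lemma 2 applies to item $j$, with $J_j=\mathbb E_j[\sigma_{ij}f(t_{ik})]$.

At the fixed point, Eq. 3 gives $B_{ik}c_{ik}^*=\sum_{j\in N_i}b_{jk}\sigma_{ij}$. Consequently

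$$V(c^s)=\sum_{i,k}\sum_{j\in N_i}b_{jk}c_{ik}^*\sigma_{ij}f(t_{ik})=\sum_jW_jJ_j. \tag{7}$$

The bound on the scores follows from Eq. 7 and the first assertion of Lemma 2.

Next let $\tau_{ij}=\sigma(R_{ij},r_j^{s+1})/\sigma_{ij}$. By Eq. 3,
$$\frac{c_{ik}^{s+1}}{c_{ik}^*}=\sum_{j\in N_i}\frac{b_{jk}\sigma_{ij}}{B_{ik}c_{ik}^*}\,\tau_{ij},$$
and the coefficients on the right sum to 1. Jensen's inequality and the second assertion of Lemma 2 now give
$$
\begin{aligned}
V(c^{s+1})&\le\sum_{i,k}\sum_{j\in N_i}b_{jk}c_{ik}^*\sigma_{ij}f(\tau_{ij})\\
&=\sum_jW_j\,\mathbb E_j[\sigma_{ij}f(\tau_{ij})]\\
&\le\rho^3\sum_jW_jJ_j=\rho^3V(c^s).
\end{aligned}
$$
□

**Theorem 1** *For ratings in $[0,1]$ and every $\lambda\in(0,1)$, NTB-$L_1$-AVG converges globally.*

*Proof* By Lemma 3, $V(c^s)\le\rho^{3s}V(c^0)\to0$. The same lemma then gives $r^s\to r^*$, and Eq. 3 gives $c^s\to c^*$. If $c$ is any positive fixed point, then $V(c)\le\rho^3V(c)$. Hence $V(c)=0$ and $c=c^*$. □

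**Theorem 2** *Under the assumptions of Theorem 1, the error of NTB-$L_1$-AVG is $O(\rho^s)$ from every positive start, where $\rho=\lambda/(2-\lambda)$. From the standard start, for all $s\ge1$,*
$$\Big(\frac1m\sum_j|M_j|\,|r_j^s-r_j^*|^3\Big)^{1/3}\le\Big(\frac3{1-\lambda}\Big)^{1/3}\rho^s.$$
*In particular, every item satisfies*
$$|r_j^s-r_j^*|\le\Big(\frac{3m}{(1-\lambda)|M_j|}\Big)^{1/3}\rho^s.$$

*Proof* Lemma 3 gives

$$\sum_j|M_j|\,|r_j^s-r_j^*|^3\le\frac3{4\mu}\rho^{3(s-1)}V(c^0), \tag{8}$$

and Eq. 3 gives $|c_{ik}^s-c_{ik}^*|\le\lambda\|r^s-r^*\|_\infty$. This proves the first statement.

For $1\le z\le t$ we have $(z-1)/z\le(t-1)/t$, so $f(t)\le(t-1)^3/(2t)$. Therefore $c^2f(1/c)\le(1-c)^3/2\le\lambda^3/2$ for $c\in[\mu,1]$. Since $\lambda\le2\rho$, the standard start has $V(c^0)\le m\lambda^3/2\le4m\rho^3$. Substituting in Eq. 8 finishes the proof. □

The argument also covers the shorter rating scales and user-dependent damping considered in [10].

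**Corollary 1** *Suppose the ratings of each item lie in an interval of length $\Delta>0$. Let each pair $(i,k)$ use its own fixed damping factor $\lambda_{ik}\in(0,\lambda]$, where $\lambda$ may exceed 1 but $\lambda\Delta<1$. Then NTB-$L_1$-AVG converges globally, with error $O\big((\lambda\Delta/(2-\lambda\Delta))^s\big)$.*

*Proof* Translate the ratings and the score of each item by a common amount, divide them by $\Delta$, and multiply all damping factors by $\Delta$. This leaves the reputations unchanged, so we may assume that the ratings lie in $[0,1]$ and $\lambda<1$.

With $\theta_{ik}=\lambda_{ik}/\lambda$, the update is
$$c_{ik}^{s+1}=1-\theta_{ik}+\frac{\theta_{ik}}{B_{ik}}\sum_{j\in N_i}b_{jk}\sigma(R_{ij},r_j^{s+1}).$$
A fixed point exists as before. Replace $B_{ik}$ by $B_{ik}/\theta_{ik}$ in $V$. Then Eq. 7 becomes $V(c^s)\ge\sum_jW_jJ_j$. The ratio $c_{ik}^{s+1}/c_{ik}^*$ is now a convex combination of 1 and the $\tau_{ij}$, where $\tau_{ij}$ has coefficient $\theta_{ik}b_{jk}\sigma_{ij}/(B_{ik}c_{ik}^*)$. Since $f(1)=0$, Jensen's inequality gives the same upper bound for $V(c^{s+1})$ as before. Both conclusions of Lemma 3 hold, and the claim follows as in Theorems 1 and 2. □

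## 4 Scope of the guarantees

### 4.1 Worst-case systems

Systems with one item and one topic already show that Theorems 1 and 2 have the right range and rate.

**Theorem 3** *There are systems with ratings in $\{0,1\}$ that have the following properties.*

1. *Given $\lambda\in(0,1)$ and $0<\kappa<\rho$, NTB-$L_1$-AVG from the standard start has $|r^s-r^*|/\kappa^s\to\infty$.*
2. *For $\lambda=1$, NTB-$L_1$-AVG has a continuum of positive fixed points.*
3. *Given $\lambda\in(0,1)$ and $0<\kappa<\lambda$, the original TB-$L_1$-AVG from the standard start has $|r^s-r^*|/\kappa^s\to\infty$.*

*Proof* Let $n_1\ge1$ users rate a single item with 1, and let $n_0\ge1$ users rate it with 0. Denote their reputations by $c_1$ and $c_0$. A normalized round sends $(c_1,c_0)^\top$ to a positive multiple of $K(c_1,c_0)^\top$, where
$$K=\begin{pmatrix}n_1&\mu n_0\\ \mu n_1&n_0\end{pmatrix}.$$

For part 1, take $n_1=n_0+1$. The eigenvalues of $K$ satisfy $\kappa_1>\kappa_2>0$. As $n_0\to\infty$, their ratio $\kappa_2/\kappa_1$ tends to $(1-\mu)/(1+\mu)=\rho$, so it eventually exceeds $\kappa$. The vector $(1,1)^\top$ is not an eigenvector, so it has a nonzero component along both eigenvectors. Hence $c_1^s/c_0^s$ differs from its positive limit by exact order $(\kappa_2/\kappa_1)^s$. The next score is a smooth function of this ratio with nonzero derivative, so its error has the same order.

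For part 2, take $n_1=n_0$. When $\mu=0$, every $r\in(0,1)$ is fixed, with $c_1=r$ and $c_0=1-r$.

For part 3, put $\pi=n_1/(n_0+n_1)$. The original update gives $r^1=\pi$ and $r^{s+1}=\pi(\mu+\lambda r^s)$. Since $r^2\ne r^1$, the error is a nonzero multiple of $(\lambda\pi)^s$. Choose $\pi>\kappa/\lambda$. □

### 4.2 The other five algorithms

After normalization the six algorithms no longer share a common range of $\lambda$. The next theorem is proved in the Appendix.

**Theorem 4** *Let the ratings lie in $[0,1]$ and let $\lambda\in(0,1)$.*

1. *NTB-$L_1$-MAX converges globally on every system if and only if $\lambda\le8/9$. For $\lambda<8/9$ its error is $O((2\eta)^s)$, where $\eta=(1-\sqrt\mu)/(1+\sqrt\mu)<1/2$.*
2. *NTB-$L_1$-MIN converges globally, and $\|r^{s+1}-r^*\|_\infty\le\lambda\|r^s-r^*\|_\infty$ for $s\ge1$.*
3. *The three NTB-Square algorithms converge globally, with error $O((16\lambda/27)^s)$.*

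### 4.3 Discussion

**Algorithm selection.** For both $L_1$-AVG and $L_1$-MAX, the reputations lie in $[\mu,1]$ and are $\lambda$-Lipschitz functions of the scores. By Theorem 4, no argument based only on these two facts can pass $\lambda=8/9$. The proof of Lemma 3 uses more: the same weights $b_{jk}$ carry information from users to items and back.

**Parameter setting.** For NTB-$L_1$-AVG, $\lambda$ can be tuned over all of $(0,1)$ without risking uniqueness. At $\lambda=0.8$ the convergence factor is $2/3$. On the scale $\{0.2,0.4,\dots,1\}$, Corollary 1 enlarges the range $\lambda\le5/9$ of [10] to $\lambda<5/4$.

## 5 Conclusion

With ratings in $[0,1]$ and scores computed as weighted averages, the topic-biased $L_1$-AVG algorithm has a unique, globally attracting fixed point for all $\lambda\in(0,1)$. Its worst-case convergence factor is exactly $\lambda/(2-\lambda)$, compared with $\lambda$ for the original update. Among the six normalized algorithms, only $L_1$-MAX needs a smaller range, and its threshold is $8/9$.

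These results concern convergence, and we have not measured accuracy on real data. We leave open the smallest possible prefactor in the bound for individual scores.

## 6 Appendix

This appendix proves Theorem 4. Parts 1 and 3 use the metric $d(c,c')=\max_{i,k}|\log c_{ik}-\log c'_{ik}|$ on the compact box $\mu\le c_{ik}\le1$.

An item whose ratings are all 0 or all 1 has a constant score. For any other item, Eq. 1 gives
$$\frac{r_j}{1-r_j}=\frac{\sum_iw_{ij}R_{ij}}{\sum_iw_{ij}(1-R_{ij})}.$$
Put $L(x)=\log\frac x{1-x}$. The scores computed from $c$ and $c'$ therefore satisfy

$$|L(r_j)-L(r_j')|\le2d(c,c'). \tag{9}$$

Each new reputation is a fixed convex combination, a minimum or a maximum of positive terms $h(r_j)$. These operations do not increase the largest logarithmic difference. Since $L'(x)=1/(x(1-x))$, Eq. 9 shows that a round is $2C$-Lipschitz for $d$ whenever every term satisfies

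$$x(1-x)\frac{|h'(x)|}{h(x)}\le C\quad\text{for almost all }x\in(0,1). \tag{10}$$

Below we write $\xi=\max(x,1-x)$, so that $|R-x|\le\xi$.

### 6.1 NTB-$L_1$-MAX

*Proof* The terms are $h(x)=1-\lambda b|R-x|$ with $b\in[0,1]$. With $u=1-\lambda\xi$, the left side of Eq. 10 is at most
$$\frac{\lambda\xi(1-\xi)}{1-\lambda\xi}=\frac{1+\mu-u-\mu/u}{\lambda}\le\frac{(1-\sqrt\mu)^2}\lambda=\eta.$$
If $\lambda<8/9$, then $2\eta<1$ and Banach's theorem applies.

If $\lambda=8/9$, then $2\eta=1$. The last inequality is strict except at finitely many $x$, so a round strictly decreases the distance between distinct points. By Edelstein's theorem [4], a self-map of a compact metric space with this property has a unique fixed point, and every orbit converges to it.

Now let $\lambda>8/9$. Take one topic and two groups, $A$ and $B$, each with three users and three items. Within a group, match users to items. Each user gives 0 to the matched item and 1 to all three items of the other group.

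Suppose reputations are constant on each group, and put $z=c_A/c_B$. The scores are
$$r_A=\frac3{3+z},\qquad r_B=\frac{3z}{3z+1}.$$
Since $r_A+r_B\ge1$, each user's largest error is on the matched item. The new reputations are therefore
$$1-\lambda r_A=\frac{z+3\mu}{3+z},\qquad1-\lambda r_B=\frac{1+3\mu z}{3z+1}.$$
They form a fixed point when their ratio is $z$, that is, when
$$(z-1)\big(3\mu z^2-(2-12\mu)z+3\mu\big)=0.$$
For $0<\mu<1/9$, the quadratic has discriminant $(2-18\mu)(2-6\mu)>0$. Its roots have positive sum and product 1. Hence there are at least three positive fixed points. □

### 6.2 NTB-$L_1$-MIN

*Proof* Fix $s\ge1$ and an item $j$. Put $p=r_j^*$, $q=1-p$, $v=\lambda\|r^s-r^*\|_\infty$ and $x=p+v$. We show that $r_j^{s+1}\le x$. This is immediate if $p\in\{0,1\}$, $v=0$ or $x\ge1$, so assume $0<p<x<1$.

The minimum defining $c^*_{ik}$ includes item $j$, so $w_{ij}^*\ge1-|R_{ij}-p|$. Also $|w_{ij}^s-w_{ij}^*|\le v$. Choose $i\in M_j$ with probability proportional to $w_{ij}^*$, and write $R=R_{ij}$ and $t=w_{ij}^s/w_{ij}^*$. Then
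$$\mathbb E[R]=p,\qquad t>0,\qquad|t-1|\le\frac v{1-|R-p|}.$$
We claim that

$$(t-1)(R-x)\le v\Big(\frac{R(1-x)}p+\frac{(1-R)x}q\Big). \tag{11}$$

There are three cases.

- If $R\ge x$, use $R-x\le R(1-x)$ and $1-|R-p|\ge p$.
- If $R\le p$, use $x-R\le(1-R)x$ and $1-|R-p|\ge q$.
- If $p<R<x$, the left side is at most $x-R$, because $t>0$. Since $v<q$, we have $x-R\le v(1-R)/q$. Equation 11 then follows from $(1-R)/q\le R/p$.

The right side of Eq. 11 has expectation $v$. Thus $\mathbb E[t(R-x)]\le(p-x)+v=0$, which means $r_j^{s+1}\le x$.

Reflecting all ratings and scores about $1/2$ gives $r_j^{s+1}\ge p-v$. This proves the stated inequality, and hence convergence. Applying it to a second fixed point proves uniqueness. □

### 6.3 The NTB-Square algorithms

*Proof* The terms are $h(x)=1-\frac\lambda2b(R-x)^2$ with $b\in[0,1]$, where $b=1$ for AVG. They satisfy $h\ge1/2$ and $|h'|\le\lambda\xi$. The left side of Eq. 10 is therefore at most $2\lambda\xi^2(1-\xi)\le8\lambda/27$. A round contracts $d$ by the factor $16\lambda/27$, and Banach's theorem applies. □

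## References

1. Birkhoff G (1957) Extensions of Jentzsch's theorem. *Trans Am Math Soc* 85:219–227
2. Csiszár I (1967) Information-type measures of difference of probability distributions and indirect observations. *Studia Sci Math Hungar* 2:299–318
3. de Kerchove C, Van Dooren P (2010) Iterative filtering in reputation systems. *SIAM J Matrix Anal Appl* 31:1812–1834
4. Edelstein M (1962) On fixed and periodic points under contractive mappings. *J London Math Soc* 37:74–79
5. Fearnley J (2026) How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217
6. Li B, Li R-H, King I, Lyu MR, Yu JX (2014) A topic-biased user reputation model in rating systems. *Knowl Inf Syst*, published online 19 August 2014
7. Li R-H, Yu JX, Huang X, Cheng H (2012) Robust reputation-based ranking on bipartite rating networks. In: Proceedings of the 2012 SIAM international conference on data mining, pp 612–623
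8. Michel P, Mischler S, Perthame B (2005) General relative entropy inequality: an illustration on growth models. *J Math Pures Appl* 84:1235–1260
9. Ramos G, Boratto L (2020) Reputation (in)dependence in ranking systems: demographics influence over output disparities. arXiv:2005.12371
10. Saúde J, Ramos G, Boratto L, Caleiro C (2020) A robust reputation-based group ranking system and its resistance to bribery. arXiv:2004.06223. See also arXiv:1705.00947
11. Seliuchenko V (2026) TrustFlow: topic-aware vector reputation propagation for multi-agent ecosystems. arXiv:2603.19452
12. Thompson AC (1963) On certain contraction mappings in a partially ordered vector space. *Proc Am Math Soc* 14:438–443
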